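# Proximity-awareness of Stochastic Message Passing from One Moment Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Message Passing (SMP) is a graph neural network (GNN) that propagates random signals along with node features. Zhang et al. proved that linear SMP preserves a walk-based proximity with high probability, using the Johnson–Lindenstrauss lemma. In this paper, we derive their theorem from one application of the Cauchy–Schwarz inequality. The second moment gives the theorem as stated. Summing the higher moments in a geometric series gives an exponential failure bound. The proof needs no norm preservation, polarization, or variance formula, and it keeps the original model and decoder. We also reduce the guarantee for non-linear SMP to one recursion.

## 1 Introduction

Graph neural networks compute node representations by exchanging messages along edges. Most are permutation-equivariant, so symmetric nodes receive equal representations. Tasks such as link prediction also call for proximity-awareness: the representations of two nodes should reveal how close the nodes are.

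Zhang et al. [1] showed that these two properties conflict, and introduced SMP to resolve the conflict. Their main guarantee, Theorem 2 of [1], says that inner products of linearly propagated Gaussian signals approximate a walk-based proximity. Its proof is short only because it cites the inner-product form of the Johnson–Lindenstrauss (JL) lemma, which contains all of the probabilistic work.

How much of that work does the theorem need? Very little. The decoder averages independent copies of a product $XY$ of two correlated Gaussians. The JL route handles the correlation by writing the product as a difference of squares, and the variance route computes a mixed fourth moment. But the correlation is needed only for the mean. Every higher moment is bounded by its value when $X=Y$.

This paper makes three contributions.

- We give a short, self-contained proof of the main guarantee, with an exponential failure bound (Theorem 2).
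- We show that no strength is lost. Our dimensionality threshold is below three quarters of the one derived in [1], except in a degenerate case, where a direct calculation also improves on [1].
- We prove the non-linear guarantee by a single induction (Theorem 3).

Section 2 discusses earlier work. Section 3 fixes notation and recalls the incompatibility result. Section 4 proves the two guarantees, Section 5 compares proofs and thresholds, and Section 6 concludes. Theorems are numbered as in [1], and their proofs are independent of one another.

## 2 Related Work

We review random projections, random node features, and node identifiers in turn.

Dasgupta and Gupta [2] gave an elementary proof of the JL lemma, and [1] uses the version in the notes of Kakade and Shakhnarovich [3]. Achlioptas [4] treated random signs by comparing their moments with Gaussian moments. Garivier and Pilliat [5] give a recent streamlined analysis for sub-Gaussian entries. Kabán [6] sharpened the bounds for inner products, and Tadić et al. [7] studied them for rows of graph matrices.

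Another line of work computes variances. Li et al. [8] give the variance of a projected inner product. Nunes et al. [9] combine a variance formula with Chebyshev's inequality to estimate set intersections. Dong et al. [10] apply that estimator to message passing, obtaining the variance for one layer and the mean for several. Qarkaxhija et al. [11] express inner products of propagated orthonormal features through walks.

The closest argument to ours is the textbook observation that a product of sub-Gaussian variables is sub-exponential, followed by Bernstein's inequality [12, Sections 2.7–2.8]. The geometric-series step is Bernstein's method; see also [13, Section 2.8]. We claim no new concentration technique. Our contribution is to reduce this argument to a few explicit lines, and to show that the normalization of the adjacency matrix compensates for its cruder constant.

That nodes with identifiers can gather their neighborhoods is a standard idea in distributed computing, applied to GNNs by Loukas [14]. Injective aggregation on countable domains is due to Xu et al. [15]. None of the cited results is assumed below.

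## 3 Message-passing GNNs and Proximities

Let $G$ be a simple undirected graph with nodes $v_1,\dots,v_N$, adjacency matrix $\mathbf A$, degree matrix $\mathbf D$, and feature matrix $\mathbf F$. Let $\mathcal N_i$ index the neighbors of $v_i$, and put $\tilde{\mathcal N}_i=\mathcal N_i\cup\{i\}$. A message-passing layer computes

$$
\mathbf h_i^{(l+1)}=\mathrm{UPDATE}\Big(\mathbf h_i^{(l)},\ \mathrm{AGG}\big(\{(\mathbf h_k^{(l)},\mathbf h_i^{(l)}):k\in\tilde{\mathcal N}_i\}\big)\Big),
$$

where the braces denote a multiset and both functions may depend on $l$. Edge features, which are optional in [1], are not used. We write $\mathbf H$ for the matrix of final representations.

**Definition 1 (Permutation-equivariance).** A GNN is permutation-equivariant if, for every permutation matrix $\mathbf P$, replacing $(\mathbf A,\mathbf F)$ by $(\mathbf P\mathbf A\mathbf P^T,\mathbf P\mathbf F)$ replaces $\mathbf H$ by $\mathbf P\mathbf H$.

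**Definition 2 (Walk-based proximity).** A walk-based proximity is $\mathbf S_{i,j}=\mathcal S(\{v_i\leadsto v_j\})$, where $\mathcal S$ is a real function of the set of walks from $v_i$ to $v_j$. It has length $L$ if discarding the walks longer than $L$ never changes its value.

**Definition 3 (Preservation).** A GNN preserves $\mathcal S$ if there is a decoder $\mathcal F_{\rm de}$ such that every graph admits parameters with $\mathcal F_{\rm de}(\mathbf H_{i,:},\mathbf H_{j,:})=\mathbf S_{i,j}$ for all $i,j$.

The definition in [1] asks for an error below every $\epsilon>0$, which is the same condition. For completeness we recall the result that motivates SMP. The two-copy construction is that of [1], and we only shorten its presentation.

**Theorem 1.** *If a permutation-equivariant GNN preserves $\mathcal S$, then $\mathbf S_{i,j}=\mathcal S(\emptyset)$ for every graph and all $i,j$.*

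*Proof.* Run the GNN on two disjoint copies of $G$, and let $j'$ be the copy of $j$. Exchanging the copies fixes the input, so $\mathbf H_{j,:}=\mathbf H_{j',:}$. The walks from $v_i$ to $v_j$ are those of $G$, and no walk joins $v_i$ to $v_{j'}$. Hence

$$
\mathbf S_{i,j}=\mathcal F_{\rm de}(\mathbf H_{i,:},\mathbf H_{j,:})=\mathcal F_{\rm de}(\mathbf H_{i,:},\mathbf H_{j',:})=\mathcal S(\emptyset).\qquad\square
$$

## 4 Guarantees for Stochastic Message Passing

We recall the model, prove the main theorem for its linear form, and then treat non-linear layers.

### 4.1 The Framework

SMP draws $\mathbf E\in\mathbb R^{N\times d}$ with independent standard normal entries. One GNN maps $\mathbf E$ to $\tilde{\mathbf E}$, another maps $\mathbf F$ to $\mathbf H^{(L)}$, and the output is $\mathbf H=\mathcal F_{\rm output}([\tilde{\mathbf E},\mathbf H^{(L)}])$.

### 4.2 The Linear Model

Linear SMP with $K$ propagation steps is

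$$
\mathbf H=\mathcal F_{\rm output}\big([\tilde{\mathbf A}^K\mathbf E,\ \tilde{\mathbf A}^K\mathbf F]\big),\qquad
\tilde{\mathbf A}=(\mathbf D+\mathbf I)^{-1/2}(\mathbf A+\mathbf I)(\mathbf D+\mathbf I)^{-1/2}.
$$

The output map is either the identity or a linear map, which we choose, as in [1], to keep the first $d$ columns. In both cases the decoder can read $\tilde{\mathbf E}=\tilde{\mathbf A}^K\mathbf E$. We use the decoder of [1],

$$
\mathcal F_{\rm de}(\mathbf H_{i,:},\mathbf H_{j,:})=\tfrac1d\,\tilde{\mathbf E}_{i,:}\tilde{\mathbf E}_{j,:}^T .
$$

Let $\mathbf a_i$ be row $i$ of $\tilde{\mathbf A}^K$. It is nonzero because its $i$-th entry is positive.

**Theorem 2 (Main theorem).** *Let $\mathbf S=\tilde{\mathbf A}^K(\tilde{\mathbf A}^K)^T$. For all $i,j$ and all $\epsilon,\delta>0$, there is $d_0$ such that every $d>d_0$ satisfies*

$$
P\big(|\mathbf S_{i,j}-\mathcal F_{\rm de}(\mathbf H_{i,:},\mathbf H_{j,:})|<\epsilon\big)>1-\delta .
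$$

*Moreover, with $\sigma=\|\mathbf a_i\|\|\mathbf a_j\|$, one may take*

$$
d_0=\Big(\frac{6\sigma^2}{\epsilon^2}+\frac{4\sigma}{\epsilon}\Big)\log\frac2\delta. \tag{1}
$$

*Proof.* For each column $r$, put $X_r=\mathbf a_i\mathbf E_{:,r}/\|\mathbf a_i\|$ and $Y_r=\mathbf a_j\mathbf E_{:,r}/\|\mathbf a_j\|$. The products $Z_r=X_rY_r$ are i.i.d. with mean $\mu=\mathbf a_i\mathbf a_j^T/\sigma=\mathbf S_{i,j}/\sigma$. The decoder returns $\sigma\bar Z$, where $\bar Z$ is their average. So it fails exactly when $|\bar Z-\mu|\ge\eta$, where $\eta=\epsilon/\sigma$.

Both $X_r$ and $Y_r$ are standard normal, so Cauchy–Schwarz gives

$$
\mathbb E|Z_r|^k\le\mathbb E X_r^{2k}=1\cdot3\cdots(2k-1). \tag{2}
$$

By the case $k=2$ and Chebyshev's inequality, the failure probability is at most $3/(d\eta^2)$, which tends to zero. This proves the first assertion, which is the theorem as stated in [1].

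For (1), note that the right side of (2) is at most $\frac32\,2^{k-2}k!$ for $k\ge2$. Indeed, the two agree at $k=2$, and passing to $k+1$ multiplies them by $2k+1$ and $2k+2$, respectively. Put $t=\eta/(3+2\eta)<\frac12$, so that $3t/(1-2t)=\eta$. Expanding the exponential, with absolute convergence ensured by the same bound, gives

$$
\mathbb E e^{\pm tZ_r}\le1\pm t\mu+\frac{3t^2}{2}\sum_{k\ge2}(2t)^{k-2}=1\pm t\mu+\frac{t\eta}2\le e^{\pm t\mu+t\eta/2}.
$$

By independence and Markov's inequality, for either sign,

$$
P\big(\pm(\bar Z-\mu)\ge\eta\big)\le e^{-dt\eta}\,e^{dt\eta/2}=\exp\Big(-\frac{d\eta^2}{6+4\eta}\Big). \tag{3}
$$

This is less than $\delta/2$ when $d$ exceeds (1). $\square$

**Remark 1 (Uniformity).** The matrix $\tilde{\mathbf A}$ is symmetric and similar to the row-stochastic matrix $(\mathbf D+\mathbf I)^{-1}(\mathbf A+\mathbf I)$. Its operator norm is therefore at most $1$, and $\|\mathbf a_i\|\le1$. Thus (1) with $\sigma=1$ serves for every graph, every $K$, and every pair. Replacing $\delta$ by $\delta/N^2$ covers all pairs simultaneously. The decoder does not depend on the draw of $\mathbf E$, so the theorem applies both to a matrix drawn once and to each resampled matrix.

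**Remark 2 (Other signals).** The proof never uses joint normality. Suppose the entries of $\mathbf E$ are i.i.d. and symmetric, with variance one and even moments at most the Gaussian ones. Random signs are an example. Expanding $X_r^{2k}$ and $Y_r^{2k}$ and comparing terms, as in [4], bounds their means by $1\cdot3\cdots(2k-1)$. So Theorem 2 holds unchanged.

### 4.3 Non-linear Models

**Theorem 3.** *Let $\mathcal S$ be a walk-based proximity of length $L$. An SMP whose stochastic branch has $L+1$ layers, counting the input, preserves $\mathcal S$ under the following conditions:*

1. *The rows of $\mathbf E$ are distinct, with entries rounded to a countable subset of $\mathbb R$.*
2. *AGG and UPDATE in that branch are injective, that is, bijective onto their images.*
3. *The decoder also receives $\mathbf E$ and is a universal approximator.*

*Layers satisfying condition 2 exist.*

*Proof.* Take $\mathbf H=\tilde{\mathbf E}$, and let $\mathbf e_j^{(l)}$ be the state of $v_j$ after $l$ rounds. Let $\mathcal W_j^{(l)}$ be the set of walks of length at most $l$ that end at $v_j$. This set contains the trivial walk $(v_j)$, so it identifies $j$.

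We claim that $\mathbf e_j^{(l)}$ and $\mathbf E$ determine $\mathcal W_j^{(l)}$, by a rule that does not depend on the graph or the node. For $l=0$ this is condition 1. By condition 2, $\mathbf e_j^{(l+1)}$ determines $\mathbf e_j^{(l)}$ and the multiset $\{\mathbf e_k^{(l)}:k\in\mathcal N_j\}$. By induction these determine $j$ and the sets $\mathcal W_k^{(l)}$ for $k\in\mathcal N_j$, and hence

$$
\mathcal W_j^{(l+1)}=\{(v_j)\}\cup\bigcup_{k\in\mathcal N_j}\{(w,v_j):w\in\mathcal W_k^{(l)}\}.
$$

The decoder reads $i$ from $\mathcal W_i^{(L)}$, keeps the walks in $\mathcal W_j^{(L)}$ that start at $v_i$, and applies $\mathcal S$. It returns $\mathbf S_{i,j}$ exactly. The universal approximator of condition 3 can reproduce this function to any accuracy. For a given $\mathbf E$ only finitely many inputs occur, so no continuity is needed.

Finally, pairs and finite multisets over a countable set form countable sets, which inject into $\mathbb R$. So injective layers can be chosen one after another. $\square$

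## 5 Comparisons

### 5.1 Proof Steps

The table lists what each route to Theorem 2 must establish, beyond the mean of the decoder and Markov's inequality.

| Route | Ingredients | Dependence on $\delta$ |
|---|---|---|
| JL lemma [1], [3] | Chi-square moment generating function, logarithm estimates for two tails, polarization, union bound over two norms | $\log(1/\delta)$ |
| Exact variance [8]–[10] | Mixed fourth moment of two correlated sums | $1/\delta$ |
| Sub-exponential variables [12] | Equivalent descriptions of Orlicz norms, product and centering lemmas, Bernstein's inequality | $\log(1/\delta)$, unspecified constant |
| This paper, first assertion | Inequality (2) for $k=2$ | $1/\delta$ |
| This paper, threshold (1) | Inequality (2) and a geometric series | $\log(1/\delta)$ |

Relative to [1], the whole passage through norms disappears. The savings over the other two routes are smaller: we remove a computation from one and the general theory from the other. For Theorem 3, the recursion replaces the nested inverse maps and the separate characterization of walks in [1].

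### 5.2 Dimensionality

The statement in [1] does not specify $d_0$, but its proof does. Let $\rho=\max_i\|\mathbf a_i\|$ and $\gamma=\epsilon/\rho$. For $\gamma<\frac12$ and $0<\delta<1$, that proof gives

$$
d_{\rm JL}=\frac{4\log(4/\delta)}{\gamma^2-\gamma^3}>\frac{4(1+\gamma)}{\gamma^2}\log\frac2\delta. \tag{4}
$$

Suppose that $K\ge1$ and that one of the two nodes, say $v_i$, has a neighbor. Then $|\tilde{\mathcal N}_k|\ge2$ for every $k\in\tilde{\mathcal N}_i$. Since $\tilde{\mathbf A}$ has operator norm at most $1$,

$$
\|\mathbf a_i\|^2\le\|\tilde{\mathbf A}_{i,:}\|^2=\frac1{|\tilde{\mathcal N}_i|}\sum_{k\in\tilde{\mathcal N}_i}\frac1{|\tilde{\mathcal N}_k|}\le\frac12 .
$$

Hence $\sigma\le\rho/\sqrt2$, and (1) satisfies

$$
d_0\le\Big(\frac3{\gamma^2}+\frac{2\sqrt2}{\gamma}\Big)\log\frac2\delta<\frac34\,d_{\rm JL}.
$$

In the remaining case, $K=0$ or both nodes are isolated. Theorem 2 still applies, but (1) may exceed $d_{\rm JL}$ by a factor of up to $3/2$. Appendix A gives a threshold below $d_{\rm JL}$ for this case too.

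## 6 Conclusion

We have proved that linear SMP preserves its walk-based proximity using one moment inequality for a product of two Gaussians. The argument keeps the original decoder and the logarithmic dependence on the failure probability. The non-linear guarantee follows from one recursion on sets of walks.

## Appendix A: The Constant without Propagation

This appendix completes the comparison in Section 5.2. It is not needed for Theorem 2.

If $K=0$ or both nodes are isolated, then $\mathbf a_i$ and $\mathbf a_j$ are standard basis vectors. Thus $\sigma=\rho=1$ and $\eta=\gamma=\epsilon$. Also, $Z_r-\mu$ is $g^2-1$ if $i=j$ and $gg'$ otherwise, where $g,g'$ are independent standard normals.

For $|u|<\frac12$, the Gaussian integral $\mathbb Ee^{ug^2}=(1-2u)^{-1/2}$ gives

$$
\log\mathbb Ee^{u(g^2-1)}=\sum_{k\ge2}\frac{(2u)^k}{2k},\qquad
\log\mathbb Ee^{ugg'}=\log\mathbb Ee^{u^2g^2/2}=\sum_{k\ge1}\frac{u^{2k}}{2k}.
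$$

Both sums are at most $u^2/(1-2|u|)$. At $u=\pm t$ with $t=\epsilon/(2+2\epsilon)$, this bound equals $t\epsilon/2$. Markov's inequality, applied as in (3), bounds the failure probability by $2\exp(-d\epsilon^2/(4+4\epsilon))$. Hence the threshold $4(1+\epsilon)\epsilon^{-2}\log(2/\delta)$ suffices, and by (4) it is smaller than $d_{\rm JL}$. $\square$
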